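\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,cite}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{rmk}{Remark}
\newcommand{\BG}{\mathcal{B}_G}

\begin{document}
\title{\huge A Truncation Proof of Convergence for Decentralized Schemes with Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shin, Zavala, and Anitescu that the overlapping Schwarz scheme for a graph-structured positive definite system has a contraction factor exponentially small in the overlap. Earlier proofs estimate the entries of the inverse of each subdomain matrix. We instead truncate the error of a subproblem to nested neighborhoods of the subdomain and compare consecutive truncations by a three-line argument. No matrix powers, series, or polynomial approximations are needed, and nothing is lost in the constants. The original statement omits a bandwidth condition that its proof uses, and a six-node example shows that it is false without this condition. Our bound holds unconditionally and implies the original one under the condition. The same argument gives the same rate for problems with variable bounds.
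\end{abstract}

\begin{IEEEkeywords}
decomposition, overlapping Schwarz, convergence rate
\end{IEEEkeywords}

\section{Introduction}
Many estimation and control problems on networks reduce to a positive definite linear system in which only nearby nodes interact. Such a system can be solved by splitting the network into subdomains, enlarging each by $\omega$ layers of nodes, solving the enlarged subproblems in parallel, and discarding the values on the added layers. Repeating this step is the restricted additive Schwarz method \cite{cai}. The main theorem of Shin, Zavala, and Anitescu \cite[Theorem 2]{sza} bounds its contraction factor in the maximum norm by an explicit quantity that decays exponentially in $\omega$. The decay factor per bandwidth is $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of a subdomain matrix.

The proof in \cite{sza} goes through the {\em decay of the inverse}. It develops bandwidth rules for sums and products, expands the inverse in a Neumann series, bounds the entries of each power, sums the tail, and inserts the result into the row sums of the iteration matrix. Later work on constrained and nonlinear problems also starts from the decay of an inverse \cite{saz-qp,saz-nlp,ess,ess2}. The series can be replaced by conjugation with exponential weights \cite{ct} or by best polynomial approximation of $1/x$ \cite{dms}. The latter even gives the better factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, which we do not pursue. In each case one first proves a theorem about the inverse and then transfers it to the scheme.

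A second line of work compares the norms of a solution on {\em nested sets}. Demko \cite{demko} and de Boor \cite{deboor} used this idea for band matrices. Buchholz and D\"orner \cite{bd} recently used it for finite element energies, with an application to the parallel Schwarz method. These arguments bound the solution on one side of a layer by its size within the layer, which does not produce the constant of \cite{sza} (see Remark \ref{rmk:hole}). We take the nested sets from this line of work. We combine them with the classical optimal gradient step $I-\gamma A$, whose powers make up the series in \cite{sza}; iterative methods are also used to prove locality in \cite{brown}. The contributions are the following. (i) We observe that one gradient step applied to a {\em truncated} vector yields exactly the factor $(\kappa-1)/(\kappa+1)$ between nested sets. The convergence theorem follows directly, and none of the five steps listed above is needed. (ii) We identify a hypothesis missing from the statement in \cite{sza}, show that it cannot be dropped, and prove a bound that is valid with or without it. (iii) We show that variable bounds do not affect the rate.

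Section \ref{sec:setting} describes the scheme, and Section \ref{sec:trunc} states the truncation lemma. Section \ref{sec:conv} contains the convergence theorem and its asynchronous and bound-constrained versions. The counterexample is in Section \ref{sec:case}, and Section \ref{sec:con} concludes. Appendices \ref{apx:lem} and \ref{apx:main} are the entire proof of the main theorem.

\section{Notation and Setting}\label{sec:setting}
Let $G(V,E)$ be an undirected graph on $V=\{1,\dots,n\}$ with shortest-path distance $d_G$, and write $d_G(i,U):=\min_{j\in U}d_G(i,j)$. The restriction of a vector $x$ to $U\subseteq V$ is $\{x\}_U$. Subvectors and submatrices keep their original indices. Positive definite (PD) matrices are real and symmetric, and $0^0:=1$.

Given a PD matrix $H\in\mathbb{R}^{n\times n}$ and $f\in\mathbb{R}^n$, we seek the solution $x^*$ of
\begin{align}\label{eqn:qp}
  \min_x\ \tfrac12 x^THx-f^Tx,
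\end{align}
that is, of $Hx=f$. Fix a partition $\{V_k\}_{k\in\mathcal K}$ of $V$ into nonempty sets and an integer $\omega\ge0$, and put
\begin{align}
  V_k^\omega:=\{i\in V\mid d_G(i,V_k)\le\omega\}.
\end{align}
The rows of $H$ indexed by $V_k^\omega$ split into the PD block $H_k^\omega$, with columns in $V_k^\omega$, and the coupling block $H_{-k}^\omega$, with the remaining columns (possibly none). For a given $x\in\mathbb{R}^n$, subproblem $k$ is to find $u$ such that
\begin{align}\label{eqn:sub}
  H_k^\omega u+H_{-k}^\omega\{x\}_{V\setminus V_k^\omega}=\{f\}_{V_k^\omega}.
\end{align}
Setting $\{\Phi(x)\}_{V_k}:=\{u\}_{V_k}$ for each $k$ defines a map $\Phi:\mathbb{R}^n\to\mathbb{R}^n$. The synchronous scheme of \cite{sza} is
\begin{align}\label{eqn:sync}
  x^{(t+1)}=\Phi(x^{(t)}).
\end{align}

\section{Graph-Induced Truncations}\label{sec:trunc}
We use the bandwidth of \cite{sza}, allowing rectangular matrices, together with a notation for cutting off a vector.

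\begin{defn}\label{defn:band}
\begin{enumerate}[label=(\alph*)]
\item For a matrix $A$ whose rows and columns are indexed by subsets of $V$, the bandwidth $\BG(A)$ is the largest $d_G(i,j)$ with $A_{ij}\ne0$. It is zero if $A$ has no nonzero entry.
\item Let $\emptyset\neq U\subseteq W\subseteq V$ and $y\in\mathbb{R}^W$. The truncation $y^{[r]}\in\mathbb{R}^W$ of $y$ about $U$ has entries $y_i$ where $d_G(i,U)\le r$ and zeros elsewhere.
\end{enumerate}
\end{defn}
As in \cite{sza}, $\BG(H)$ is taken to be finite, which is automatic when $G$ is connected.

The following lemma says that a solution of the homogeneous equations near $U$ loses a fixed fraction of its norm each time the truncation radius shrinks by one bandwidth.

\begin{lem}\label{lem:trunc}
Let $A$ be a PD matrix indexed by $W\subseteq V$, with $\BG(A)\le b$ and extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Take truncations about a nonempty $U\subseteq W$. If $(Ay)^{[r]}=0$, then
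\begin{align}\label{eqn:step}
  \|y^{[r]}\|_2\le q\,\|y^{[r+b]}\|_2,\qquad
  q:=\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}.
\end{align}
\end{lem}
See Appendix \ref{apx:lem} for the proof.

\begin{rmk}\label{rmk:hole}
The usual nested-set argument would test the equation against $y^{[r]}$ to get $\|y^{[r]}\|_2\le\kappa\|y^{[r+b]}-y^{[r]}\|_2$, where $\kappa=\lambda_{\max}/\lambda_{\min}$. This leads to the factor $\kappa/\sqrt{1+\kappa^2}$, which is larger than $q$ and so too weak for our purpose.
\end{rmk}

\begin{rmk}\label{rmk:inverse}
The decay of the inverse \cite[Theorem 1]{sza} is not used below, but it is a consequence of Lemma \ref{lem:trunc}. Let $b\ge1$, take $U=\{i\}$, and let $Ay$ be the $j$th unit vector. Then \eqref{eqn:step} applies at each of the radii $0,b,2b,\dots$ below $d_G(i,j)$, and $\|y\|_2\le1/\lambda_{\min}$. Hence $|(A^{-1})_{ij}|\le q^{\lceil d_G(i,j)/b\rceil}/\lambda_{\min}$.
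\end{rmk}

\section{Convergence of the Scheme with Overlap}\label{sec:conv}
We state the main theorem in Section \ref{sec:sync}. Sections \ref{sec:async} and \ref{sec:opt} carry it over to delayed updates and to variable bounds.

\subsection{Synchronous Updates}\label{sec:sync}
Let $\lambda^k_{\min}$ and $\lambda^k_{\max}$ be the extreme eigenvalues of $H_k^\omega$, and set
\begin{align}
  q_k:=\frac{\lambda^k_{\max}-\lambda^k_{\min}}{\lambda^k_{\max}+\lambda^k_{\min}},\qquad
  R_k:=\sum_{i\in V_k^\omega}\sum_{j\notin V_k^\omega}|H_{ij}|.
\end{align}
The rate stated in \cite[Theorem 2]{sza} is
\begin{align}\label{eqn:alpha}
  \alpha:=\max_{k\in\mathcal K}\frac{R_k}{\lambda^k_{\min}}\,q_k^{(\omega+1)/\BG(H_k^\omega)-1},
\end{align}
which is defined when every $\BG(H_k^\omega)\ge1$. Its derivation \cite[Appendix D]{sza} takes for granted that
\begin{align}\label{eqn:cond}
  \BG(H_{-k}^\omega)\le\BG(H_k^\omega)\quad\text{for all }k\in\mathcal K.
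\end{align}
This is true if every block $H_k^\omega$ has the same bandwidth as $H$. It can fail in general, and then so can the rate \eqref{eqn:alpha} (Section \ref{sec:case}). We therefore keep the two bandwidths apart, as is done for matrix products in \cite[Theorem 3.6]{saz-nlp}. Put
\begin{align}
  b_k:=\max\{1,\BG(H_k^\omega)\},\qquad c_k:=\BG(H_{-k}^\omega),
\end{align}
and let $m_k$ be the least nonnegative integer such that
\begin{align}\label{eqn:m}
  m_kb_k+c_k\ge\omega+1.
\end{align}

\begin{thm}\label{thm:main}
Let $H$ be PD, let the partition and the overlap $\omega\ge0$ be arbitrary, and define
\begin{align}\label{eqn:beta}
  \beta:=\max_{k\in\mathcal K}\frac{R_k}{\lambda^k_{\min}}\,q_k^{m_k}.
\end{align}
\begin{enumerate}[label=(\alph*)]
\item For all $x$, we have $\|\Phi(x)-x^*\|_\infty\le\beta\|x-x^*\|_\infty$. Consequently, the iterates \eqref{eqn:sync} satisfy
\begin{align}\label{eqn:main}
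  \|x^{(t)}-x^*\|_\infty\le\beta^t\|x^{(0)}-x^*\|_\infty.
\end{align}
\item If $\alpha$ is defined and \eqref{eqn:cond} holds, then $\beta\le\alpha$.
\item If $H$ is not diagonal, then, with or without \eqref{eqn:cond},
\begin{align}\label{eqn:global}
  \beta\le\frac{\max_kR_k}{\lambda_{\min}}
  \left(\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\right)^{\frac{\omega+1}{\BG(H)}-1},
\end{align}
where $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of $H$.
\end{enumerate}
\end{thm}
See Appendix \ref{apx:main} for the proof.

Parts (a) and (b) give \cite[Theorem 2]{sza} with its original constant and with its implicit hypothesis made explicit. The first inequality in (a) is the bound on the norm of the iteration matrix in \cite[Lemma 3]{sza}. Part (c) shows that the simplified rate of \cite[Remark 2]{sza} is valid without that hypothesis. Since $R_k\le\sum_{i,j}|H_{ij}|$ for every $\omega$, the right side of \eqref{eqn:global} tends to zero exponentially as the overlap grows.

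\subsection{Asynchronous Updates}\label{sec:async}
Suppose that block $k$ is updated only at the times in a set $\mathcal T_k$. At time $t\in\mathcal T_k$ it sees a vector $x^{k,(t)}$ whose block $k'$ is taken from the iterate with index $\tau_{k,k'}(t)\in\{0,\dots,t\}$. Thus
\begin{align}\label{eqn:async}
  \{x^{(t+1)}\}_{V_k}=
  \begin{cases}
    \{\Phi(x^{k,(t)})\}_{V_k},&t\in\mathcal T_k,\\
    \{x^{(t)}\}_{V_k},&t\notin\mathcal T_k.
  \end{cases}
\end{align}

\begin{ass}\label{ass:async}
Every $\mathcal T_k$ is infinite, and every $\tau_{k,k'}(t)$ tends to infinity as $t\to\infty$ in $\mathcal T_k$.
\end{ass}

\begin{thm}\label{thm:async}
Suppose that $\|\Phi(x)-x^*\|_\infty\le\theta\|x-x^*\|_\infty$ for some $\theta\in[0,1)$ and all $x$, as is the case when $\beta<1$. Under Assumption \ref{ass:async}, the iterates \eqref{eqn:async} converge to $x^*$.
\end{thm}
This is the standard principle for maximum-norm contractions \cite[Chapter 6]{bt}, and it contains \cite[Theorem 3]{sza}. Appendix \ref{apx:async} includes a proof for completeness.

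\subsection{Problems with Variable Bounds}\label{sec:opt}
Let $\mathbb X=\prod_{i\in V}\mathbb X_i$ be a product of nonempty closed intervals. In this subsection, $x^*$ is the minimizer of \eqref{eqn:qp} over $\mathbb X$. Subproblem $k$ minimizes the same objective over $\mathbb X$ with the variables outside $V_k^\omega$ frozen at their values in $x\in\mathbb X$, and $\Phi(x)$ again retains the values on $V_k$. This map need not be affine, so there is no iteration matrix, but our argument does not use one.

\begin{thm}\label{thm:box}
Theorem \ref{thm:main} holds for the bound-constrained scheme, for $x,x^{(0)}\in\mathbb X$, with the same $\beta$.
\end{thm}
See Appendix \ref{apx:box} for the proof. General linear constraints are treated in \cite{saz-qp} by following the changes of active set along a path, with a rate that depends on the singular values of the resulting optimality systems. Theorem \ref{thm:box} covers only bounds, but its rate does not depend on the constraints.

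\section{Case Study: Long-Range Coupling}\label{sec:case}
We show that \eqref{eqn:alpha} is not a valid rate without \eqref{eqn:cond}. Let $G$ consist of a triangle on $\{4,5,6\}$ and the edges $\{k,k+3\}$ for $k=1,2,3$. Take $V_k=\{k,k+3\}$ and $\omega=1$, so that $V_k^1=\{k,4,5,6\}$. Let $N$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere, and set
\begin{align}
  H=\begin{bmatrix}I+\frac34N&0\\0&I+\frac1{10}N\end{bmatrix},\qquad f=0.
\end{align}
The eigenvalues of $N$ are $2,-1,-1$, so $H$ is PD and $x^*=0$. Each block $H_k^1=\operatorname{diag}(1,I+\frac1{10}N)$ has bandwidth one and extreme eigenvalues $9/10$ and $6/5$. Hence $q_k=1/7$, $R_k=3/2$, and $\alpha=5/21<1$.

However, the scheme replaces each of $x_1,x_2,x_3$ by $-3/4$ times the sum of the other two. Starting from $x^{(0)}=(1,1,1,0,0,0)$, it produces $x^{(t)}=(-3/2)^tx^{(0)}$ and diverges. The cause is that $c_k=3$: the coupling jumps over the overlap. Theorem \ref{thm:main} gives $m_k=0$ and the valid bound $\beta=5/3$.

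\section{Conclusions and Future Work}\label{sec:con}
The exponential benefit of overlap follows from one inequality between two truncations of the subproblem error. This inequality recovers the rate of \cite{sza}, gives a valid rate when the coupling is of longer range than the subdomain matrices, and survives the addition of variable bounds. It would be useful to find an equally direct argument for constraints that couple neighboring nodes, where the projection onto the feasible set is no longer local.

\appendix
\subsection{Proof of Lemma \ref{lem:trunc}}\label{apx:lem}
Put $z:=y^{[r+b]}$ and $\gamma:=2/(\lambda_{\min}+\lambda_{\max})$. A row of $A$ within distance $r$ of $U$ involves only nodes within distance $r+b$ of $U$, where $z=y$. Thus $(Az)^{[r]}=(Ay)^{[r]}=0$, and
\begin{align*}
  \|y^{[r]}\|_2=\|(z-\gamma Az)^{[r]}\|_2\le\|(I-\gamma A)z\|_2\le q\|z\|_2,
\end{align*}
since the symmetric matrix $I-\gamma A$ has its eigenvalues in $[-q,q]$. \hfill$\blacksquare$

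\subsection{Proof of Theorem \ref{thm:main}}\label{apx:main}
(a) Fix $x$ and $k$, let $u$ solve \eqref{eqn:sub}, and put $y:=u-\{x^*\}_{V_k^\omega}$. Subtracting the corresponding rows of $Hx^*=f$ from \eqref{eqn:sub} gives
\begin{align}\label{eqn:err}
  H_k^\omega y=g,\qquad g:=-H_{-k}^\omega\{x-x^*\}_{V\setminus V_k^\omega}.
\end{align}
Therefore
\begin{align}\label{eqn:size}
  \lambda^k_{\min}\|y\|_2\le\|g\|_2\le\|g\|_1\le R_k\|x-x^*\|_\infty.
\end{align}
Truncate about $V_k$. If $g_i\ne0$, then $i$ is within distance $c_k$ of a node outside $V_k^\omega$, so $d_G(i,V_k)>\omega-c_k$. For $0\le j<m_k$ we have $jb_k\le\omega-c_k$ by the minimality of $m_k$, and hence $g^{[jb_k]}=0$. Lemma \ref{lem:trunc} now gives
\begin{align}\label{eqn:chain}
  \|y^{[0]}\|_2\le q_k^{m_k}\|y^{[m_kb_k]}\|_2\le q_k^{m_k}\|y\|_2.
\end{align}
On $V_k$, the vector $\Phi(x)-x^*$ agrees with $y^{[0]}$. By \eqref{eqn:size} and \eqref{eqn:chain}, its entries there are at most $\beta\|x-x^*\|_\infty$ in absolute value. Since $k$ was arbitrary, (a) follows.

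(b) and (c) For any $B\ge\max\{b_k,c_k\}$, \eqref{eqn:m} gives $m_k\ge(\omega+1)/B-1$. For (b), take $B=\BG(H_k^\omega)$ and note that $0<q_k<1$, because $H_k^\omega$ is not diagonal. For (c), the eigenvalues of the principal submatrix $H_k^\omega$ lie in $[\lambda_{\min},\lambda_{\max}]$. So we may first replace $\lambda^k_{\min},\lambda^k_{\max}$ by $\lambda_{\min},\lambda_{\max}$ in \eqref{eqn:beta}, and then take $B=\BG(H)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:async}}\label{apx:async}
Let $e_t:=\|x^{(t)}-x^*\|_\infty$. By induction $e_t\le e_0$, so $L:=\limsup_te_t$ is finite. Fix $\epsilon>0$. By Assumption \ref{ass:async}, after some time every vector $x^{k,(t)}$ is within $L+\epsilon$ of $x^*$ in the maximum norm. Each block is updated after that time, and from then on its error is at most $\theta(L+\epsilon)$. Thus $L\le\theta(L+\epsilon)$ for all $\epsilon>0$, and $L=0$. \hfill$\blacksquare$

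\subsection{Proof of Theorem \ref{thm:box}}\label{apx:box}
Fix $x\in\mathbb X$ and $k$. Let $u$ be the solution of the subproblem on $V_k^\omega$, and define $y$ and $g$ by the same formulas as in Appendix \ref{apx:main}. Put $\gamma:=2/(\lambda^k_{\min}+\lambda^k_{\max})$ and $M:=I-\gamma H_k^\omega$. The optimality condition for $u$ reads
\begin{align*}
  u=\Pi\big(Mu-\gamma H_{-k}^\omega\{x\}_{V\setminus V_k^\omega}+\gamma\{f\}_{V_k^\omega}\big),
\end{align*}
where $\Pi$ projects coordinate $i$ onto $\mathbb X_i$. The same identity holds with $\{x^*\}_{V_k^\omega}$ and $x^*$ in place of $u$ and $x$. Projection onto an interval does not increase distances, so
\begin{align}\label{eqn:box}
  |y_i|\le|(My+\gamma g)_i|\quad\text{for all }i\in V_k^\omega.
\end{align}
Hence $\|y\|_2\le q_k\|y\|_2+\gamma\|g\|_2$. As $1-q_k=\gamma\lambda^k_{\min}$, we recover \eqref{eqn:size}. If $g^{[r]}=0$ and $z:=y^{[r+b_k]}$, then \eqref{eqn:box} also gives
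\begin{align*}
  \|y^{[r]}\|_2\le\|(My)^{[r]}\|_2=\|(Mz)^{[r]}\|_2\le q_k\|z\|_2.
\end{align*}
This yields \eqref{eqn:chain}, and the rest of Appendix \ref{apx:main} is unchanged. \hfill$\blacksquare$

\end{document}
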